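\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\title[Zero sets with transcendental VC-density]{Families of zero sets with transcendental VC-density in positive characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}_p}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\oa}{\overline{a}}
\newcommand{\of}{\overline{f}}
\newcommand{\oA}{\overline{A}}
\newcommand{\oP}{\overline{P}}
\DeclareMathOperator{\vcden}{VCden}
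\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{abstract}
We prove that, over any separably closed field of characteristic $p>0$ that is not algebraic over $\FF_p$, some polynomially parametrized family of finite zero sets has transcendental VC-density. In particular, a family definable with parameters in an algebraically closed field need not have rational VC-density. If the field is also imperfect, zero sets of polynomials in one variable suffice. The density is computed exactly, and curves attaining the Drinfeld--Vl\u{a}du\c{t} bound give asymptotically extremal configurations.
\end{abstract}

\maketitle

\section{Introduction}

The VC-density of a set system is the exponent of growth of its shatter function. An arbitrary set system can have irrational VC-density \cite{Assouad}, but one expects algebraic set systems to behave better. Let $F$ be a field and $\of:X\to F^d$ a function whose image is not covered by finitely many proper subspaces. Guingona, Kolesnikov, Nierwinski, and Soucy show in \cite{GKNS} that the zero sets of the functions $\oa\cdot\of$, for non-zero $\oa\in F^d$, form a family of VC-density and Littlestone density $d-1$. They end by asking how such families behave when the coefficients $\oa$ are restricted.

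The Littlestone density remains an integer under every restriction, by a theorem of Bhaskar \cite{Bhaskar}. The VC-density of an algebraic family can be a fraction: Aschenbrenner, Dolich, Haskell, Macpherson, and Starchenko obtain the value $4/3$ from the Szemer\'edi--Trotter theorem \cite{ADHMS}. Basit and Tran prove that semilinear families have integer VC-density, and they record Chernikov's conjecture that every family definable in an NIP structure has rational VC-density \cite[Conjecture 1.3(a)]{BT}. We know of no earlier irrational value for a family defined by polynomial equations. The difficulty is that such a family leaves no freedom to prescribe its finite configurations. One has to solve an incidence problem over all finite subsets of the field, with matching upper and lower exponents.

We call a field of characteristic $p>0$ \emph{admissible} if it contains a copy of the field of those Laurent series in $\Fbar((t))$ that are separably algebraic over $\Fbar(t)$. Examples are $\Fbar((t))$ and all separably closed fields of characteristic $p$ other than $\Fbar$. Let $F$ be admissible, let $\ell\ge 2^{11}$ be a power of $p$, and let $q=\ell^2$. Our results are these.
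\begin{description}
\item[Theorem \ref{Theorem_Exponent}] There are polynomials $f_1,\dots,f_k$ over $F$ of degree at most $2$ and positive integers $w_1,\dots,w_k$ for which the largest size of a set $\{\xi: f_j(\xi)\in A_j\text{ for all }j\}$, with $|A_j|\le n^{w_j}$, has a transcendental (upper) growth exponent in $n$.
\item[Theorem \ref{Theorem_Main}] There are polynomial maps $\psi_1,\dots,\psi_m:F^N\to F^{N'}$ such that the family of the sets $\{\psi_1(\omega),\dots,\psi_m(\omega)\}$, for $\omega\in F^N$, has VC-density
\[
a+b\log_q(2q-1)
\]
for some positive rationals $a$ and $b$. This number is transcendental.
\item[Corollary \ref{Corollary_OneVariable}] If $F$ is also imperfect, the same density is attained by the zero sets of $\oa\cdot(1,x,\dots,x^m)$, with $\oa$ restricted to the image of a polynomial map.
\end{description}
Thus rationality fails in pure algebraically closed fields. Our polynomials use the transcendental element $t$ as a coefficient, and we make no claim about $\Fbar$ or about characteristic zero.

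The logarithm has a simple origin. Two random elements of $\FF_q$ have product zero with probability $(2-1/q)/q$, rather than $1/q$. So, if we count pairs of functions on a curve whose product vanishes at many rational points, each point contributes an extra factor $2-1/q$. The genus makes Riemann--Roch spaces smaller, and the Drinfeld--Vl\u{a}du\c{t} bound gives the exact trade-off between the genus and the number of points.

The idea of gaining a constant factor at each of many split places in a tower comes from the disproof of the unit distance conjecture (see \cite{Unit}). Bloom, Sawin, Schildkraut, and Zhelezov use curves with many points in this way for the sum-product problem \cite{BSSZ}. Those constructions give one-sided bounds. Most of our work goes into designing a problem in which \emph{every} nearly extremal configuration comes from a curve, and then into turning that problem into a shatter function. The first step uses the polynomial Freiman--Ruzsa theorem \cite{GGMT1,GGMT2}, a theorem of Cohen and Moshkovitz on bilinear maps \cite{CM}, and a variant of the function field $3k-4$ theorem of Couvreur and Z\'emor \cite{CZ}.

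\section{Preliminaries}

For a family $\CC$ of subsets of an infinite set $X$, let $\pi_\CC(n)$ be the largest number of traces $C\cap Y$, with $C\in\CC$, on an $n$-element set $Y\subseteq X$. The \emph{VC-density} of $\CC$ is
\[
\vcden(\CC)=\limsup_{n\to\infty}\frac{\log\pi_\CC(n)}{\log n}.
\]

\begin{definition}
A \emph{polynomial family} over a field $F$ is a family
\[
\bigl\{\{\psi_1(\omega),\dots,\psi_m(\omega)\}:\omega\in F^N\bigr\},
\]
where $\psi_1,\dots,\psi_m:F^N\to F^{N'}$ are polynomial maps.
\end{definition}

The member with parameter $\omega$ is the common zero set of the polynomials $\prod_{j}(x_{i_j}-\psi_{j,i_j}(\omega))$, for $1\le i_1,\dots,i_m\le N'$.

Throughout, $F$ is an admissible field of characteristic $p$, and $t\in F$ is as in the definition of admissibility. We fix a power $\ell\ge2^{11}$ of $p$ and put $q=\ell^2$. All logarithms and entropies are to base $q$. Set
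\begin{equation}\label{Equation_Constants}
e=\ell-1,\quad d=10e,\quad d'=2d-e,\quad \alpha=d'-2+e\log(2-1/q).
\end{equation}
The letter $\gamma$ denotes a real number with $\gamma\ge1$. Until Section \ref{Section_Density}, the constants in $O(\cdot)$ and the functions $o(\gamma)$ depend only on $q$.

A \emph{subspace} is a finite-dimensional $\FF_q$-subspace of $F$, unless another base field is named. For subspaces $S$ and $T$, we write $S\cdot T$ for the span of all products of an element of $S$ and an element of $T$.

\begin{fact}[Kneser's theorem for field extensions \cite{HLX,BSZ}]\label{Fact_Kneser}
Let $K\subseteq L$ be fields and $T\ne0$ a finite-dimensional $K$-subspace of $L$. Then $\Omega=\{x\in L:x(T\cdot T)\subseteq T\cdot T\}$ is a finite extension of $K$, and $\dim_K T\cdot T\ge2\dim_K T-[\Omega:K]$.
\end{fact}

A \emph{function field} is a finitely generated extension $L$ of $\FF_q$ of transcendence degree $1$. Its constant field is $\FF_{q^\kappa}$ for some $\kappa\ge1$. If $g$ is its genus, we put $G=\kappa(g-1)$. Degrees of places and divisors, and dimensions of Riemann--Roch spaces $\LL(A)$, are always taken over $\FF_q$. The coefficient of a place $P$ in a divisor $A$ is $A_P$. Let $N_1(L)$ be the number of places of degree $1$; it is $0$ if $\kappa>1$. With these conventions, the standard bound, the Riemann--Roch theorem, and Clifford's theorem read as follows \cite[Chapter 1]{Sti}:
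\begin{align}
\dim\LL(A)&\le\kappa+\deg A&&\text{if }\deg A\ge0,\label{Equation_Trivial}\\
\dim\LL(A)&=\deg A-G&&\text{if }\deg A>2G,\label{Equation_RR}\\
\dim\LL(A)&\le\kappa+\tfrac12\deg A&&\text{if }0\le\deg A\le2G.\label{Equation_Clifford}
\end{align}

\begin{fact}[\cite{DV}]\label{Fact_DV}
For every $\theta>0$ there is a constant $C_\theta$ such that every function field with $\kappa=1$ satisfies $N_1(L)\le(e+\theta)g+C_\theta$.
\end{fact}

\begin{fact}[\cite{GS}]\label{Fact_GS}
For $\gamma=\ell,\ell^2,\ell^3,\dots$, there is a separable extension $L$ of $\FF_q(t)$ of degree $\gamma/\ell$, with $\kappa=1$ and $\gamma-o(\gamma)\le g\le\gamma$, in which $\ell^2-\ell$ finite places of degree $1$ split completely. In particular, $N_1(L)\ge e\gamma$.
\end{fact}

After translating $t$, we may assume that the zero of $t$ is one of the split places. Then $L$ embeds in $\FF_q((t))$ over $\FF_q(t)$, so we may regard it as a subfield of $F$.

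All random variables have finite support, and $\HH$ denotes entropy. For $F$-valued random variables, the Ruzsa distance is
\[
\dist(x,y)=\HH(x'-y')-\tfrac12\HH(x)-\tfrac12\HH(y),
\]
where $x'$ and $y'$ are independent copies of $x$ and $y$. It is at least $\frac12|\HH(x)-\HH(y)|$.

\begin{fact}[{\cite[Lemma A.2]{GGMT1}}]\label{Fact_BSG}
Let $x$ and $y$ be jointly distributed $F$-valued random variables. The mean, over the value $z$ of $x+y$, of the Ruzsa distance between $(x\mid x+y=z)$ and $(y\mid x+y=z)$ is at most
\[
2\HH(x)+2\HH(y)+2\HH(x+y)-3\HH(x,y).
\]
\end{fact}

\begin{fact}[\cite{GGMT2}]\label{Fact_PFR}
If $\dist(x,y)\le\eta$, then there is a finite additive subgroup $S$ of $F$ with $\HH(x\bmod S)=O(\eta)$ and $\log|S|\le\HH(x)+O(\eta)$.
\end{fact}

The entropy form of the polynomial Freiman--Ruzsa theorem in \cite{GGMT2} gives $\dist(x,u)=O(\eta)$ with $u$ uniform on $S$. This implies Fact \ref{Fact_PFR}, because $\dist(x,u)=\HH(x\bmod S)+\frac12(\log|S|-\HH(x))$.

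\begin{fact}[{\cite[Theorem 1]{CM}}]\label{Fact_CM}
Let $\Phi:V\times V\to Z$ be a bilinear map of finite-dimensional $\FF_q$-spaces that vanishes on at least $q^{-\eta}|V|^2$ pairs. Then $V$ has a subspace $V'$ of codimension at most $9\eta$ such that $\Phi(V'\times V')$ spans a space of dimension at most $9\eta$.
\end{fact}

Indeed, $\Phi$ has analytic rank at most $\eta$, so by \cite{CM} it has slice rank at most $9\eta$. Take for $V'$ the common kernel of the linear forms on $V$ that occur in a slice decomposition.

\section{Subspaces with few products.}

In Proposition \ref{Proposition_Structure} below, we place a subspace with few products inside a Riemann--Roch space. The theorem of Couvreur and Z\'emor \cite{CZ} does this when the base field is algebraically closed in the ambient field. That hypothesis fails for us, and large finite subfields of $F$ have to be excluded. This is the role of $t$. The plan of applying Kneser's theorem over a rational function field and then applying Clifford's theorem is taken from \cite{CZ}.

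\begin{lemma}\label{Lemma_Direct}
Let $S$ be a subspace with $\dim(S+tS)\le\dim S+s$. Let $K$ be $\FF_q$, or a field of rational functions over $\FF_q$ in indeterminates independent over $F$. If $Z$ is a $K$-subspace of $KS$ and the sum $Z+tZ+t^2Z+\cdots$ is direct, then $\dim_KZ\le s$.
\end{lemma}

\begin{proof}
For every $j\ge 0$,
\[
(j+1)\dim_KZ\le\dim(S+tS+\dots+t^jS)\le\dim S+js.
\]
Let $j\to\infty$.
\end{proof}

\begin{proposition}\label{Proposition_Structure}
Let $S$ be a subspace of dimension $m$ with $1\in S$. Suppose that
\[
\dim(S+tS)\le m+s,\qquad \dim S\cdot S\le m+\delta,
\]
where $0<s\le m/3$ and $\delta<\frac32(m-s)$. Then $L=\FF_q(S)$ is a function field, and $S\subseteq\LL(D)$ for a divisor $D$ with $\deg D\le\delta$. Moreover, $\kappa<\frac32s$ and $G\le\delta-m$.
\end{proposition}

\begin{proof}
Since $s<m$, we have $S\cap tS\neq0$, so $t\in L$. Fix a basis $v_0=1,v_1,\dots,v_{m-1}$ of $S$ and indeterminates $X_0,\dots,X_{m-1}$. Write $X=(X_1,\dots,X_{m-1})$ and put
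\[
K_0=\FF_q(X),\qquad z=\sum_{i=1}^{m-1}X_iv_i,\qquad K_1=K_0(z),\qquad T=K_1S\subseteq L(X).
\]
Every valuation $\nu$ of $L$ has a Gauss extension to $L(X_0,X)$, which assigns to a polynomial the least value of a coefficient. This extension is trivial on $K_0$. Some $v_i$ is transcendental over $\FF_q$, so $\nu(z)<0$ for some $\nu$. Hence $z$ is transcendental over $K_0$.

First, we show that $\dim_{K_1}T\cdot T\le\delta$. The kernel of the surjection $K_1\otimes_{\FF_q}(S\cdot S)\to T\cdot T$ contains the $m$ elements
\[
z\otimes v_j-\sum_{i=1}^{m-1}X_i\otimes v_iv_j\qquad(0\le j<m).
\]
Apply any linear projection of $S\cdot S$ onto $S$. The images of these elements have coordinate matrix $zI-B$, where $B$ has entries in $K_0$. This matrix is invertible, so the kernel has dimension at least $m$, as required.

Next, we show that $\dim_{K_1}T\ge m-s$. Let
\[
Z=\Bigl\{\sum_i a_iv_i: a_i\in K_0(X_0),\ \sum_ia_i(-z)v_i=0\Bigr\}.
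\]
Since $X_0\mapsto-z$ is an isomorphism from $K_0(X_0)$ to $K_1$, the space $Z$ has dimension $m-\dim_{K_1}T$ over $K_0(X_0)$. Take a non-zero $w\in Z$ and clear denominators, so that all $a_i$ lie in $\FF_q[X_0,X]$. Then $w=(X_0+z)c$ for some $c\in L[X_0,X]$. The coefficients of $w$ lie in $S$, and those of $X_0+z$ span $S$. Therefore $\nu(c)=\nu(w)-\nu(X_0+z)\ge0$ for every valuation $\nu$ of $L$. It follows that the coefficients of $c$ are algebraic over $\FF_q$. Thus $Z\subseteq(X_0+z)\Fbar(X_0,X)$, and the sum $Z+tZ+\cdots$ is direct. Lemma \ref{Lemma_Direct} gives the claim.

Now let $\Omega$ be the stabilizer of $T\cdot T$ in $L(X)$, and let $b=\dim_\Omega\Omega T$. Applying Fact \ref{Fact_Kneser} to $\Omega T$ over $\Omega$, we get
\[
(2b-1)[\Omega:K_1]\le\dim_{K_1}T\cdot T\le\delta<\tfrac32\dim_{K_1}T\le\tfrac32\,b\,[\Omega:K_1].
\]
Hence $b=1$. As $1\in T$, this means $T\subseteq\Omega$, so $\Omega=L(X)$ and $[L(X):K_0(z)]\le\delta$. In particular, $L$ is a function field.

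Let $D\ge0$ be the least divisor with $S\subseteq\LL(D)$. If $D_P>0$, then the Gauss extension of $P$ to $L(X)$ lies over the pole of $z$ in $K_0(z)$, with ramification index $D_P$ and residue degree $\deg P$. The fundamental inequality gives $\deg D\le[L(X):K_0(z)]\le\delta$.

Let $P$ be a pole of $t$, with valuation $\nu$. Since $\deg P\ge\kappa$, at most $\delta/\kappa+1$ values of $\nu$ occur on $S\setminus\{0\}$. For such a value $j$, choose a complement $Z_j$ of $\{x\in S:\nu(x)>j\}$ in $\{x\in S:\nu(x)\ge j\}$. The non-zero elements of $t^iZ_j$ have value $j+i\nu(t)$, so $\dim Z_j\le s$ by Lemma \ref{Lemma_Direct}. Thus $m\le s(\delta/\kappa+1)$, which gives $\kappa\le s\delta/(m-s)<\frac32s$.

Finally, $\kappa+\frac12\deg D<\frac34(m+s)\le m\le\dim\LL(D)$. By \eqref{Equation_Clifford}, $\deg D>2G$. By \eqref{Equation_RR}, $m\le\deg D-G\le\delta-G$.
\end{proof}

\begin{lemma}\label{Lemma_Generate}
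Let $A$ be a divisor of a function field $L$, and let $S\subseteq\LL(A)$ be a non-zero subspace with $\dim S>\kappa+\frac12\deg A$. Then the ratios of non-zero elements of $S$ generate $L$ over $\FF_q$.
\end{lemma}

\begin{proof}
Rescaling $S$, we may assume that $1\in S$, so $A\ge0$. Since $\dim S>\kappa$, the field $L_0=\FF_q(S)$ is a function field. Let $A_0$ be the least divisor of $L_0$ with $S\subseteq\LL(A_0)$. Its pullback to $L$ is at most $A$, so $[L:L_0]\deg A_0\le\deg A$. By \eqref{Equation_Trivial} in $L_0$, we have $\dim S\le\kappa+\deg A/[L:L_0]$. Hence $L_0=L$.
\end{proof}

\section{Counting products that lie in a subspace.}

For subspaces $V$ and $U$, let
\[
I(V,U)=\bigl|\{(x,y)\in V\times V:xy\in U\}\bigr|.
\]
For an effective divisor $E$, let
\[
\sigma(E)=\sum_P\log\bigl(1+E_P(1-q^{-\deg P})\bigr).
\]

\begin{lemma}\label{Lemma_Count}
Let $D$ and $E\ge0$ be divisors of a function field contained in $F$, with $\deg(D-E)>2G$. Then
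\[
\log I\bigl(\LL(D),\LL(2D-E)\bigr)=\deg(2D-E)-2G+\sigma(E).
\]
\end{lemma}

\begin{proof}
For $P$ in the support of $E$, let $\mathcal O_P$ be the valuation ring and $\varpi_P$ a uniformizer. The map $x\mapsto(\varpi_P^{D_P}x)_P$ from $\LL(D)$ to $\prod_P\mathcal O_P/(\varpi_P^{E_P})$ has kernel $\LL(D-E)$. It is surjective by \eqref{Equation_RR}. Moreover, $xy\in\LL(2D-E)$ exactly when the images of $x$ and $y$ have product zero.

Write $Q=q^{\deg P}$ and $v=E_P$. Sorting by the valuation of the first factor, we see that two independent uniform elements of $\mathcal O_P/(\varpi_P^v)$ have product zero with probability
\[
Q^{-v}+\sum_{i=0}^{v-1}Q^{-i}(1-Q^{-1})Q^{i-v}=Q^{-v}\bigl(1+v(1-Q^{-1})\bigr).
\]
Multiply over $P$, and use $\dim\LL(D)=\deg D-G$.
\end{proof}

The next definition describes subspaces whose dimensions resemble those of a Riemann--Roch space of degree $c\gamma$ on a curve of genus $\gamma$.

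\begin{definition}
Let $\varepsilon\ge0$. A subspace $S$ is a \emph{$(c,\gamma,\varepsilon)$-space} if
\begin{gather*}
\dim S\ge(c-1)\gamma-\varepsilon,\qquad \dim(S+tS)\le c\gamma+\varepsilon,\\
\dim S\cdot S\le(2c-1)\gamma+\varepsilon.
\end{gather*}
\end{definition}

In Proposition \ref{Proposition_Subspace}, we bound $I(V,U)$ for such spaces. We first show that $V$ and $U$ live on the same curve, and then apply the Drinfeld--Vl\u{a}du\c{t} bound. It will be essential that the error is linear in $\varepsilon$.

\begin{proposition}\label{Proposition_Subspace}
If $V$ is a $(d,\gamma,\varepsilon)$-space and $U$ is a $(d',\gamma,\varepsilon)$-space, then
\[
\log I(V,U)\le\alpha\gamma+O(\varepsilon)+o(\gamma).
\]
\end{proposition}

\begin{proof}
If $\varepsilon\ge\gamma$, the bound $I(V,U)\le|V|^2$ suffices. So assume that $\varepsilon<\gamma$. We may also assume that $\log I(V,U)\ge\alpha\gamma\ge(19e-2)\gamma$. Replacing $(V,U)$ by $(v^{-1}V,v^{-2}U)$ for some non-zero $v\in V$, we may assume that $1\in V$.

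For $c\ge20$, any $(c,\gamma,\varepsilon)$-space containing $1$ satisfies the hypotheses of Proposition \ref{Proposition_Structure} with $s=\gamma+2\varepsilon$ and $\delta=c\gamma+2\varepsilon$. Applying this to $V$, we obtain a function field $L$ and a divisor $D$ with $V\subseteq\LL(D)$ and
\[
\deg D\le d\gamma+2\varepsilon,\qquad\kappa<5\gamma,\qquad-5\gamma<G\le\gamma+3\varepsilon.
\]

Let $U_0=U\cap\LL(2D)$, so that $I(V,U)=I(V,U_0)$. At most $2|V|\le\frac12I(V,U)$ pairs have product zero. If $xy=w\ne0$ with $x,y\in V$, then $0\le\dv x+D\le\dv w+2D$. So $w$ arises from at most $q^\kappa2^{2\deg D}$ pairs. Since $q\ge2^{22}$, this is at most $q^{(5+e)\gamma}$. Therefore
\[
\dim U_0\ge(19e-2)\gamma-1-(5+e)\gamma\ge17e\gamma.
\]

Choose a non-zero $u\in U_0$ and apply Proposition \ref{Proposition_Structure} to $u^{-1}U$. We obtain a function field $L'$, whose constant field has degree less than $5\gamma$, and a divisor $D'$ of $L'$ with $u^{-1}U\subseteq\LL(D')$ and $\deg D'\le d'\gamma+2\varepsilon$. Lemma \ref{Lemma_Generate} applies both to $U_0\subseteq\LL(2D)$ and to $u^{-1}U_0\subseteq\LL(D')$. Hence $L'=L$.

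Let $B=\min(2D,D'-\dv u)$ and $E=2D-B\ge0$. Then $U_0\subseteq\LL(B)$, so
\[
(17e-5)\gamma\le\deg B\le d'\gamma+2\varepsilon
\]
by \eqref{Equation_Trivial}. In particular, $\deg(D-E)=\deg B-\deg D\ge(7e-7)\gamma>2G$. Lemma \ref{Lemma_Count} now gives
\[
\log I(V,U)\le\deg B-2G+\sigma(E).
\]

Put $\lambda=\log\sqrt3$ and $\mu=\log(2-1/q)-\lambda$. Then $0<\lambda<1$, and $\mu e\ge0.07(\ell-1)/\ln\ell\ge12$. A place with $E_P\deg P=1$ contributes $\lambda+\mu$ to $\sigma(E)$. A place with $E_P\deg P=j\ge2$ contributes at most $\log(1+j)\le\lambda j$. So $\sigma(E)\le\lambda\deg E+\mu N_1(L)$, and
\begin{align*}
\log I(V,U)&\le(1-\lambda)\deg B+2\lambda\deg D+\mu N_1(L)-2G\\
&\le(d'+\lambda e)\gamma+4\varepsilon+\mu N_1(L)-2G.
\end{align*}
As $\alpha=d'+\lambda e+(\mu e-2)$, it remains to show that
\[
\mu N_1(L)-2G\le(\mu e-2)\gamma+O(\varepsilon)+o(\gamma).
\]
If $\kappa>1$, then $N_1(L)=0$ and $-2G<10\gamma\le(\mu e-2)\gamma$. If $\kappa=1$, then $g\le\gamma+3\varepsilon+1\le5\gamma$, and Fact \ref{Fact_DV} bounds the left side by $(\mu e-2)g+o(\gamma)$. This is enough.
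\end{proof}

\section{A counting problem with a transcendental exponent.}\label{Section_Exponent}

We now replace subspaces by arbitrary finite sets. We add many auxiliary variables to $x$ and $y$. A nearly extremal configuration can afford only a tiny loss on a typical auxiliary variable, and this forces the sets to be close to subspaces of the kind just studied.

Put
\[
(m_1,\dots,m_6)=(d-1,\ d,\ 2d-1,\ d'-1,\ d',\ 2d'-1)
\]
and $W=m_1+\dots+m_6$. Let $M$ be a positive multiple of $4$, to be fixed in Proposition \ref{Proposition_Upper}, and let $\beta=MW+\alpha$.

\begin{definition}\label{Definition_System}
The tuple of variables $\xi$ consists of $x$, $y$, and $M$ \emph{blocks} of six variables each. For each ordered triple $(a,b,c)$ of distinct blocks, and each $i$ and $h$ in the table below, form the polynomial $c_i+h$ and give it the \emph{weight} $m_i$.
\[
\begin{array}{c|c|c|c|c|c|c|c}
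i&\text{any}&1&2&3&4&5&6\\\hline
h&\theta a_i\ (\theta\in\FF_q)&x,\ y&a_1,\ ta_1&a_1b_1&xy&a_4,\ ta_4&a_4b_4
\end{array}
\]
List these polynomials as $f_1,\dots,f_k$ and their weights as $w_1,\dots,w_k$. For a tuple $\oA=(A_1,\dots,A_k)$ of finite subsets of $F$, a \emph{solution} is a point $\xi\in F^{6M+2}$ with $f_j(\xi)\in A_j$ for all $j$. Let $\sol(\oA)$ be the number of solutions. We say that $\oA$ is \emph{$\gamma$-bounded} if $|A_j|\le q^{w_j\gamma}$ for all $j$.
\end{definition}

Taking $\theta=0$ shows that every variable in a block is one of the $f_j$. It follows that the values $f_j(\xi)$ determine $\xi$.

\begin{proposition}\label{Proposition_Lower}
For $\gamma=\ell,\ell^2,\ell^3,\dots$, there is a tuple $\oA$ with $\log|A_j|\le w_j\gamma+o(\gamma)$ for all $j$ and $\log\sol(\oA)\ge\beta\gamma$.
\end{proposition}

\begin{proof}
Take $L\subseteq F$ from Fact \ref{Fact_GS}. Let $D$ be a divisor of degree $d\gamma$, let $E$ be a sum of $e\gamma$ distinct places of degree $1$, and let $B=2D-E$. Let $T$ be $\ell$ times the pole divisor of $t$, so $\deg T=\gamma$. Define $S_1,\dots,S_6$ to be
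\[
\LL(D),\quad\LL(D+T),\quad\LL(2D),\quad\LL(B),\quad\LL(B+T),\quad\LL(2B).
\]
By \eqref{Equation_RR}, $m_i\gamma\le\dim S_i\le m_i\gamma+o(\gamma)$. When $f_j=c_i+h$, put $A_j=S_i$. Then $\xi$ is a solution whenever every block lies in $S_1\times\dots\times S_6$, $x,y\in S_1$, and $xy\in S_4$. By Lemma \ref{Lemma_Count},
\[
\log I(S_1,S_4)=d'\gamma-2(g-1)+e\gamma\log(2-1/q)\ge\alpha\gamma.\qedhere
\]
\end{proof}

For the upper bound, we need two lemmas.

\begin{lemma}\label{Lemma_Coset}
Let $V$ and $U$ be subspaces, and let $x$ and $y$ be $F$-valued random variables. Then
\[
\HH(x,y)\le\log I(V,U)+\HH(x\bmod V)+\HH(y\bmod V)+\HH(xy\bmod U).
\]
\end{lemma}

\begin{proof}
It suffices to show that at most $I(V,U)$ pairs in $(x_0+V)\times(y_0+V)$ have product in a given coset of $U$. For fixed $y$, the suitable $x$ form the empty set or a coset of $\{x\in V:xy\in U\}$. So the count is at most the number of pairs in $V\times(y_0+V)$ with product in $U$. Repeat this argument with $x$ fixed.
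\end{proof}

\begin{lemma}\label{Lemma_Fibre}
Let $\xi$ be a random solution for a $\gamma$-bounded tuple, with any distribution, and let $a,b,c$ be distinct blocks. Let $S_1,\dots,S_6$ be finite additive subgroups of $F$, and let $\eta\ge0$. Suppose that, for all $i$,
\begin{gather*}
\HH(a,b,c\mid x,y)\ge3W\gamma-\eta,\\
\HH(c_i\bmod S_i)\le\eta,\qquad\log|S_i|\le m_i\gamma+\eta.
\end{gather*}
Then $\HH(x,y)\le\alpha\gamma+O(\eta)+o(\gamma)$, where the error terms do not depend on $M$.
\end{lemma}

\begin{proof}
The $i$th variable of any block has entropy at most $m_i\gamma$. So the first hypothesis gives
\begin{gather*}
\HH(c_i\mid a,b,x,y)\ge m_i\gamma-\eta,\\
\HH(a_i)\ge m_i\gamma-\eta,\qquad\HH(a_i,b_i)\ge2m_i\gamma-\eta.
\end{gather*}
Let $c_i+h$ be one of the polynomials formed from $(a,b,c)$ or from $(b,a,c)$. Then
\[
\HH\bigl(c_i+h\mid(c_i+h)\bmod S_i\bigr)\ge\HH(c_i\mid h,\ c_i\bmod S_i)\ge m_i\gamma-2\eta.
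\]
Since $\HH(c_i+h)\le m_i\gamma$, we get $\HH((c_i+h)\bmod S_i)\le2\eta$. Hence
\begin{equation}\label{Equation_Small}
\HH(h\bmod S_i)=O(\eta).
\end{equation}

The group $S_i'=\bigcap_{\theta\in\FF_q^\times}\theta^{-1}S_i$ is an $\FF_q$-subspace. By \eqref{Equation_Small} with $h=\theta a_i$, we have $\HH(a_i\bmod S_i')=O(\eta)$. So $\dim S_i'\ge\HH(a_i)-O(\eta)\ge m_i\gamma-O(\eta)$, and $S_i'$ has index $q^{O(\eta)}$ in $S_i$. Passing to a subgroup of such index preserves \eqref{Equation_Small}. We may therefore assume that $S_i$ is a subspace and that $\dim S_i=m_i\gamma+O(\eta)$.

Let $V_1=S_1\cap S_2\cap t^{-1}S_2$. By \eqref{Equation_Small}, $\HH(a_1\bmod V_1)=O(\eta)$, so $V_1$ has codimension $O(\eta)$ in $S_1$. Thus $\HH(b_1\bmod V_1)=O(\eta)$ as well, and $\HH(a_1b_1\bmod S_3)=O(\eta)$. Lemma \ref{Lemma_Coset} gives
\[
\log I(V_1,S_3)\ge\HH(a_1,b_1)-O(\eta)\ge2\dim V_1-O(\eta).
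\]
Apply Fact \ref{Fact_CM} to multiplication on $V_1$, taken modulo $S_3$. We obtain a subspace $V\subseteq V_1$ of codimension $O(\eta)$ with $\dim V\cdot V\le\dim S_3+O(\eta)$. Also $V+tV\subseteq S_2$. So $V$ is a $(d,\gamma,O(\eta))$-space of codimension $O(\eta)$ in $S_1$.

The same argument with $S_4,S_5,S_6$ gives a $(d',\gamma,O(\eta))$-space $U$ of codimension $O(\eta)$ in $S_4$. By \eqref{Equation_Small} with $h=x,\,y,\,xy$ and Lemma \ref{Lemma_Coset}, we have $\HH(x,y)\le\log I(V,U)+O(\eta)$. Now apply Proposition \ref{Proposition_Subspace}.
\end{proof}

The next bound also records a loss when some $A_j$ is smaller than allowed. We need this in Section \ref{Section_Density}.

\begin{proposition}\label{Proposition_Upper}
If $M$ is large enough in terms of $q$, then every $\gamma$-bounded tuple $\oA$ that has a solution satisfies
\[
\log\sol(\oA)\le\beta\gamma-\tfrac12\max_j\bigl(w_j\gamma-\log|A_j|\bigr)+o(\gamma).
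\]
\end{proposition}

\begin{proof}
Let $\xi$ be a uniformly random solution, and put
\[
\Delta=MW\gamma-\HH(\xi\mid x,y)\ge0,\qquad\varepsilon=4\Delta/M.
\]
Partition the blocks into groups of four. By subadditivity, some group $a,b,c,c'$ satisfies $\HH(a,b,c,c'\mid x,y)\ge4W\gamma-\varepsilon$. Let $Z=c+c'\in F^6$. Each coordinate $Z_i$ is one of the $f_j(\xi)$, so $\HH(Z_i)\le m_i\gamma$ and $\HH(Z)\le W\gamma$. Therefore
\begin{equation}\label{Equation_Three}
\HH(a,b,c\mid x,y,Z)=\HH(a,b,c,c'\mid x,y)-\HH(Z\mid x,y)\ge3W\gamma-\varepsilon.
\end{equation}
Also $\HH(Z\mid x,y)\ge\HH(c'\mid a,b,c,x,y)\ge W\gamma-\varepsilon\ge\HH(Z)-\varepsilon$, so
\begin{equation}\label{Equation_Condition}
\HH(x,y)\le\HH(x,y\mid Z)+\varepsilon.
\end{equation}

We have $\HH(c_i,c_i')\ge2m_i\gamma-\varepsilon$. By Fact \ref{Fact_BSG}, the mean Ruzsa distance between $c_i$ and $c_i'$, conditioned on the value $z_i$ of $Z_i$, is at most $3\varepsilon$. Apply Fact \ref{Fact_PFR} for each $z_i$. We obtain finite subgroups $S_i(z_i)$ such that
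\[
\HH\bigl(c_i\bmod S_i(Z_i)\mid Z\bigr)\le\HH\bigl(c_i\bmod S_i(Z_i)\mid Z_i\bigr)=O(\varepsilon).
\]
Since $c_i$ takes at most $q^{m_i\gamma}$ values, the positive part of $\log|S_i(Z_i)|-m_i\gamma$ also has mean $O(\varepsilon)$.

For each value $z$ of $Z$, let $\eta(z)$ be the least $\eta\ge0$ for which $(\xi\mid Z=z)$ and the groups $S_i(z_i)$ satisfy the hypotheses of Lemma \ref{Lemma_Fibre}. By \eqref{Equation_Three} and the previous paragraph, $\eta(Z)$ is the maximum of thirteen non-negative quantities, each of mean $O(\varepsilon)$. Averaging Lemma \ref{Lemma_Fibre} over $z$ and using \eqref{Equation_Condition}, we obtain
\[
\HH(x,y)\le\alpha\gamma+C\Delta/M+o(\gamma),
\]
where $C$ depends only on $q$. If $M\ge2C$, then
\[
\log\sol(\oA)=\HH(x,y)+MW\gamma-\Delta\le\beta\gamma-\Delta/2+o(\gamma).
\]

Finally, suppose that $f_j=c_i+h$, where $c$ is now any block. Then $\log|A_j|\ge\HH(c_i+h)$. This is at least the entropy of $c_i$ given all the other variables, which is at least $m_i\gamma-\Delta$. Hence $\Delta\ge w_j\gamma-\log|A_j|$ for every $j$.
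\end{proof}

We fix such an $M$ for the rest of the paper.

\begin{theorem}\label{Theorem_Exponent}
Let $F$ be admissible, and let $\sol(n)$ be the largest value of $\sol(\oA)$ with $|A_j|\le n^{w_j}$ for all $j$. Then
\[
\limsup_{n\to\infty}\frac{\log\sol(n)}{\log n}=\beta=MW+18e-2+e\log_q(2q-1),
\]
and $\beta$ is transcendental.
\end{theorem}

\begin{proof}
The equality follows from Propositions \ref{Proposition_Lower} and \ref{Proposition_Upper}, together with \eqref{Equation_Constants}. Since $q$ and $2q-1$ are coprime, $\log_q(2q-1)$ is irrational. By the Gelfond--Schneider theorem, it is transcendental.
\end{proof}

\section{VC-density of a polynomial family.}\label{Section_Density}

It is tempting to use the sets $\{f_1(\xi),\dots,f_k(\xi)\}$ as our family. However, a trace is counted even when some $f_j(\xi)$ misses the sample, so the conditions $f_j(\xi)\in A_j$ would have no force. We attach to $f_j(\xi)$ a new parameter that can be seen only when $f_j(\xi)$ is seen. Lemma \ref{Lemma_Lines} shows that a sample gains very little from this parameter by making $A_j$ too small, and loses a great deal by making $A_j$ too large.

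The first lemma uses powers of distinct degrees, in the spirit of the variety evasive sets of \cite{DKL}.

\begin{lemma}\label{Lemma_Spread}
For every $r\ge2$, there are a polynomial $\varphi:F^r\times F^r\to F$ with coefficients in $\Fbar$ and a constant $C$ with the following property. If $B,B'\subseteq F^r$ have size $n$, then $\varphi$ takes each value at most $Cn^{2-1/r}$ times on $B\times B'$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_N$ be the monomials of degree less than $r$ in $r$ variables. Let $\lambda_1,\dots,\lambda_N$ be linear forms in $r$ variables over $\Fbar$, any $r$ of which are independent. Put
\[
\varphi(P,Q)=\sum_{i=1}^Ng_i(P)\lambda_i(Q)^i.
\]
Fix $c\in F$ and distinct $P_1,\dots,P_r\in F^r$. By interpolation, the matrix $(g_i(P_a))_{a,i}$ has rank $r$. After row operations, the equations $\varphi(P_a,Q)=c$ take the form
\[
\lambda_{i_a}(Q)^{i_a}=\text{a polynomial in $Q$ of degree less than $i_a$}\qquad(1\le a\le r),
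\]
with $i_1,\dots,i_r$ distinct. Use the forms $\lambda_{i_a}$ as coordinates. The quotient of $F[Q]$ by these equations is spanned by the monomials whose $a$th exponent is less than $i_a$ for each $a$. So there are at most $N^r$ solutions $Q$. The K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST} now gives the bound.
\end{proof}

For $\oP=(P_1,\dots,P_{4s})\in(F^r)^{4s}$ and $\tau\in F$, put $u_i=\varphi(P_{2i-1},P_{2i})$ and
\[
\Lambda_s(\oP,\tau)=(\tau,\ u_1\tau+u_2,\ u_3\tau+u_4,\ \dots,\ u_{2s-1}\tau+u_{2s})\in F^{s+1}.
\]

\begin{lemma}\label{Lemma_Lines}
Suppose that $s\ge1$ and $2\le r\le2(s+1)$. Let $B_1,\dots,B_{4s}\subseteq F^r$ have size $n$, and let $Z\subseteq F^{s+1}$ have size $\zeta$, where $1\le\zeta\le n$. The number of pairs $(\oP,\tau)$ with $\oP\in\prod_iB_i$ and $\Lambda_s(\oP,\tau)\in Z$ is
\[
O_{r,s}\Bigl(n^{4s}\min\bigl(\zeta^{1/(s+1)},\ \zeta n^{-s/r}\bigr)\Bigr).
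\]
\end{lemma}

\begin{proof}
Choose $\oP$ uniformly. The $u_i$ are independent, and each takes any given value with probability at most $\delta=Cn^{-1/r}$. Let $p_i(\tau,z)$ be the probability that $u_{2i-1}\tau+u_{2i}=z$. The number we want is $n^{4s}\Sigma$, where
\[
\Sigma=\sum_{(\tau,z_1,\dots,z_s)\in Z}\ \prod_{i=1}^sp_i(\tau,z_i).
\]
Since $p_i\le\delta$, we have $\Sigma\le\zeta\delta^s$. This gives the second bound.

For the first bound, take two independent copies of the point $(u_{2i-1},u_{2i})$. They are distinct and both lie on the line $\{(u,u'):u\tau+u'=z\}$ with probability at least $p_i(\tau,z)(p_i(\tau,z)-\delta^2)$. These events are disjoint for different $(\tau,z)$. So, for any $\theta\ge2\delta^2$,
\[
\sum_{(\tau,z)\,:\,p_i(\tau,z)\ge\theta}p_i(\tau,z)\le2/\theta.
\]
Moreover, $\sum_zp_i(\tau,z)=1$ for all $i$ and $\tau$. Hence the terms of $\Sigma$ having a factor at least $\theta$ contribute at most $2s/\theta$. The other terms contribute at most $\zeta\theta^s$. Take $\theta=2C^2\zeta^{-1/(s+1)}$, which is at least $2\delta^2$ because $\zeta\le n$ and $r\le2(s+1)$.
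\end{proof}

We can now define the family. Choose an integer $R\ge2(\beta+\sum_jw_j)$. Then choose $r$ so large that the numbers $s_j=r-w_j-1$ satisfy
\[
s_j+1\ge\max(r/2,\ 2kR)\qquad(1\le j\le k).
\]
Put $\Pi=4R\sum_js_j$. From now on, error terms may depend on all of these choices.

\begin{definition}\label{Definition_Family}
A \emph{test for $j$} is a pair $\rho=(j,i)$ with $1\le i\le R$, where $1\le j\le k$. The parameter $\omega$ consists of $\xi$ and, for each $j$ and each test $\rho$ for $j$, an element $\tau_\rho\in F$ and a tuple $\oP_\rho\in(F^r)^{4s_j}$. To $\rho$ we associate the $4s_j$ entries of $\oP_\rho$, which we call its \emph{free points}, and its \emph{test point}
\[
\bigl(f_j(\xi),\ \Lambda_{s_j}(\oP_\rho,\tau_\rho)\bigr)\in F^{s_j+2}.
\]
Pad the test points with zeros so that they lie in $F^r$. Append to each of these $\Pi+kR$ points a different constant from $\Fbar$, so that each lies in its own copy of $F^r$ inside $F^{r+1}$. We call these copies \emph{slots}. Let $C_\omega$ be the resulting set of points, and let $\CC$ be the polynomial family of all $C_\omega$.
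\end{definition}

\begin{proposition}\label{Proposition_DensityLower}
$\vcden(\CC)\ge\Pi+(kR+\beta)/r$.
\end{proposition}

\begin{proof}
Take $\gamma$ and $\oA$ from Proposition \ref{Proposition_Lower}. Choose a finite field $K\subseteq F$ that contains the coefficients of $\varphi$ and satisfies $q^\gamma\le|K|=O(q^\gamma)$. Let $Y$ consist of $K^r$ in the slot of each free point, and $A_j\times K^{s_j+1}$ in the slot of each test point for $j$. Then $\log|Y|\le r\gamma+o(\gamma)$.

If $\xi$ is a solution for $\oA$ and all other coordinates of $\omega$ lie in $K$, then $C_\omega\subseteq Y$. Since $C_\omega$ determines $\omega$, there are at least $q^{(r\Pi+kR+\beta)\gamma}$ traces on $Y$.
\end{proof}

\begin{proposition}\label{Proposition_DensityUpper}
$\vcden(\CC)\le\Pi+(kR+\beta)/r$.
\end{proposition}

\begin{proof}
Let $Y\subseteq F^{r+1}$ have size $n=q^{r\gamma}$. We divide the traces $C_\omega\cap Y$ into $O(\gamma^k)$ classes and bound each class.

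First, fix the set of slots that the trace meets. Call a test \emph{active} if the trace contains its test point. Let $R_j$ be the number of active tests for $j$, and let $J=\{j:R_j>0\}$. For a test $\rho$ for $j$ and $v\in F$, let $Z_\rho(v)$ be the set of $z\in F^{s_j+1}$ such that $(v,z)$ belongs to $Y$ in the slot of the test point of $\rho$. For $j\in J$, let $\zeta_j(v)$ be the maximum of $|Z_\rho(v)|$ over the active tests for $j$. Then $\sum_v\zeta_j(v)\le n$.

Next, for each $j\in J$, fix a power of two $\zeta_j$ with $1\le\zeta_j\le n$, and consider only the traces for which $f_j(\xi)$ belongs to
\[
A_j=\{v:\zeta_j\le\zeta_j(v)<2\zeta_j\}.
\]
This defines a class, which we may assume to be non-empty. Define $\delta_j$ by $\log(n/\zeta_j)=w_j\gamma+\delta_j$. Then $|\delta_j|\le r\gamma$,
\begin{equation}\label{Equation_Delta}
\log|A_j|\le w_j\gamma+\delta_j,\qquad\text{and}\qquad\log\zeta_j=(s_j+1)\gamma-\delta_j.
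\end{equation}
Write $\delta_j^+=\max(\delta_j,0)$ and $\delta_j^-=\max(-\delta_j,0)$. Let $N_0$ be the number of tuples $(f_j(\xi))_{j\in J}$ that occur in the class.

Fix one such tuple and a test $\rho$ for some $j$. We count the possibilities for the part of the trace in the slots of $\rho$. If $\rho$ is inactive, there are at most $n^{4s_j}$. If $\rho$ is active, there are
\[
O\Bigl(n^{4s_j}\min\bigl(\zeta_j^{1/(s_j+1)},\ \zeta_jq^{-s_j\gamma}\bigr)\Bigr).
\]
Indeed, when the trace contains all the free points of $\rho$, this is Lemma \ref{Lemma_Lines}, after we enlarge the part of $Y$ in each of their slots to size $n$. When it misses one of them, there are at most $2\zeta_jn^{4s_j-1}$ possibilities, which also satisfies the bound. By \eqref{Equation_Delta}, the logarithm of the minimum is
\[
\gamma-\delta_j^++\frac{\delta_j^-}{s_j+1}.
\]
Multiplying over all tests and using $s_j+1\ge2kR$, we see that the logarithm of the size of the class is at most $(r\Pi+kR)\gamma+\Theta+O(1)$, where
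\[
\Theta=\log N_0-\sum_{j=1}^k(R-R_j)\gamma-\sum_{j\in J}R_j\delta_j^++\frac1{2k}\sum_{j\in J}\delta_j^-.
\]
It remains to show that $\Theta\le\beta\gamma+o(\gamma)$.

Suppose that $R_j\le R/2$ for some $j$. By \eqref{Equation_Delta}, we have $\log N_0\le\sum_{j\in J}(w_j\gamma+\delta_j^+-\delta_j^-)$. Hence
\[
\Theta\le\sum_jw_j\gamma-R\gamma/2\le0.
\]

Otherwise, $R_j>R/2\ge\beta$ for all $j$. Put $\gamma'=\gamma+\max_j\delta_j^+$, so $\gamma\le\gamma'\le(r+1)\gamma$. By \eqref{Equation_Delta}, $\log|A_j|\le w_j\gamma'-\delta_j^-$ for all $j$. Since $N_0\le\sol(\oA)$, Proposition \ref{Proposition_Upper}, applied with $\gamma'$, gives
\[
\log N_0\le\beta\gamma+\beta\max_j\delta_j^+-\tfrac12\max_j\delta_j^-+o(\gamma).
\]
Substituting this into the definition of $\Theta$, we get $\Theta\le\beta\gamma+o(\gamma)$.
\end{proof}

\begin{theorem}\label{Theorem_Main}
Let $F$ be an admissible field of characteristic $p$, let $\ell\ge2^{11}$ be a power of $p$, and let $q=\ell^2$. There is a polynomial family $\CC$ over $F$, with coefficients in $\Fbar[t]$, such that
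\[
\vcden(\CC)=a+b\log_q(2q-1)
\]
for some positive rationals $a$ and $b$. In particular, $\vcden(\CC)$ is transcendental.
\end{theorem}

\begin{proof}
By Propositions \ref{Proposition_DensityLower} and \ref{Proposition_DensityUpper}, the family of Definition \ref{Definition_Family} has VC-density $\Pi+(kR+\beta)/r$. Now apply Theorem \ref{Theorem_Exponent}.
\end{proof}

\begin{corollary}\label{Corollary_OneVariable}
Let $F$ be admissible and imperfect, and let $\CC$ be as in Theorem \ref{Theorem_Main}. There are $m$, $N$, and a polynomial map $\oa:F^N\to F^{m+1}$ such that the zero sets in $F$ of the polynomials $\oa(\omega)\cdot(1,x,\dots,x^m)$, for $\omega\in F^N$, form a family with the same transcendental VC-density as $\CC$.
\end{corollary}

\begin{proof}
Let $\psi_1,\dots,\psi_m:F^N\to F^{r+1}$ define $\CC$. Choose $\theta\in F$ that is not a $p$th power, and a power $Q>r$ of $p$. Then $\theta$ has degree $Q$ over the subfield of $Q$th powers. So the additive polynomial map $\iota(x_0,\dots,x_r)=\sum_i\theta^ix_i^Q$ from $F^{r+1}$ to $F$ is injective. Let $\oa(\omega)$ be the coefficient vector of $\prod_j\bigl(x-\iota(\psi_j(\omega))\bigr)$. The zero set of this polynomial is $\iota(C_\omega)$, and an injection preserves the shatter function.
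\end{proof}

\begin{corollary}
Over an admissible field, the VC-densities of polynomial families span an infinite-dimensional vector space over $\mathbb Q$.
\end{corollary}

\begin{proof}
The family of singletons has density $1$. So, by Theorem \ref{Theorem_Main}, the span contains $\log_p(2p^{2j}-1)$ for all large $j$. Given finitely many primes different from $p$, we can choose a large $j$ with $p^{2j}\equiv1$ modulo each of them. Then neither they nor $p$ divide $2p^{2j}-1$. Thus infinitely many of these integers are pairwise coprime, and their logarithms are linearly independent over $\mathbb Q$.
\end{proof}

\section{Conclusion}

Restricting the coefficients of a family of zero sets can make its VC-density transcendental, even when the restriction is algebraic and the unrestricted family is maximal.

\begin{example}
Let $F=\overline{\FF}_2((t))$ and $\of(x)=(1,x,\dots,x^m)$. By \cite{GKNS}, the zero sets of all non-zero $\oa\cdot\of$ form a maximal family of VC-dimension $m$, whose VC-density is $m$. Take $\ell=2^{11}$ and the value of $m$ given by Corollary \ref{Corollary_OneVariable}. Then some polynomially parametrized subfamily has VC-density
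\[
a+b\log_2(2^{23}-1),
\]
with $a$ and $b$ positive rationals. By \cite{Bhaskar}, the Littlestone density of this subfamily is an integer.
\end{example}

The proof uses positive characteristic throughout, and it needs $t$ to keep the constant field in Proposition \ref{Proposition_Structure} small. The sets in our family are also very large. Can a polynomial family over $\mathbb C$, or over $\Fbar$, have irrational VC-density? Over an admissible field, can this happen for a family of two-element sets?

\end{document}
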